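# What the Adversary Foresees Need Not Matter: Optimal Bandit Algorithms under Full-Knowledge ε-Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

Niss and Tewari introduced a stochastic bandit problem in which an adversary who knows all past and future rewards may replace an $\varepsilon$ fraction of each action's observations. We determine what knowledge of the future is worth in this model. Against their algorithm, crUCB, it is decisive: one round of foresight causes linear regret for every $\varepsilon>0$. Against a suitable learner it is worth nothing to first order. We transform any policy designed for an adversary without foresight into one that keeps its logarithmic regret constant against full knowledge. This holds on every dominated class of instances, structured or not, and needs only an arbitrarily small margin in the budget. We then compute the optimal constant for all regular one-parameter exponential families. Logarithmic regret is attainable when the best action is more than $2\varepsilon$ from the others in total variation. This threshold is sharp, and it can be reached without knowing $\varepsilon$.

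## 1 INTRODUCTION

In a contaminated stochastic bandit, rewards are drawn independently from fixed distributions, but an adversary may alter some of them before the learner sees them. The learner is judged on the true rewards.

Niss and Tewari (2019) study this problem with student ratings in mind. Careless or dishonest ratings are not a random sample, so their model makes no assumption about how contamination arises. The adversary sees every reward in advance and is limited only by a running cap on the contaminated fraction of each action. They state a UCB-type regret bound for small $\varepsilon$, and they list the need to know the contamination level as a weakness.

Foresight gives this adversary a power that has no counterpart in robust estimation. Contaminating one action changes *when* the learner plays the others. An adversary who knows the future can therefore choose which clean rewards are collected, and a robust mean estimator cannot correct a sample selected in this way. We give three results about this power.

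**Foresight defeats robust UCB.** The trimmed-mean crUCB has linear regret on two Bernoulli actions, even if the best action is never contaminated (Theorem 1). Its stated guarantee therefore fails in the stated model.

**Foresight can be neutralized.** A black-box transformation removes the first-order value of foresight for any policy (Theorem 2). It does not require knowing the optimal regret or the structure of the class.

**The optimal regret can be computed.** A deterministic policy matches a Lai–Robbins-type lower bound for exponential families, with $\varepsilon$ known or unknown (Theorems 3 and 4). On clean Gaussian data, being prepared for every tolerable $\varepsilon$ at once costs at most a factor of two.

## 2 PROBLEM SETTING

We describe the game and its two adversaries, and then the regret.

**Notation.** There are $K\ge2$ actions. An instance $\nu=(\nu_1,\dots,\nu_K)$ consists of laws on $\mathbb R$ whose moment generating functions are finite near zero. The means are $\mu_a$, the best action $*$ is unique, $\Delta_a=\mu_*-\mu_a$, and $\Delta_{\min}=\min_{a\ne*}\Delta_a$. Action $a$ is played $N_a(t)$ times by round $t$. We write $pf=\int f\,dp$ and $\operatorname{osc}f=\sup f-\inf f$. Total variation distance is TV, relative entropy is KL, and its Bernoulli version is kl.

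### 2.1 ε-CONTAMINATION WITH AND WITHOUT FORESIGHT

Before play, a table of independent rewards $r_a(t)\sim\nu_a$ is drawn. In round $t$ the learner picks $A_t$, and the adversary then reports any real number $x(t)$. The adversary has *budget* $(\varepsilon,h)$ if, for every action and every $n$, at most $\varepsilon n+h$ of that action's first $n$ reports differ from the true rewards.

A **full-knowledge** adversary sees the whole table. An **online** adversary sees only the rewards of the actions played so far, including the current one. Both know $\nu$ and the policy, see the actions, and may randomize. Neither sees the learner's private coins. The adversary of Niss and Tewari has full knowledge and $h=0$.

### 2.2 NOTION OF REGRET

We use the uncontaminated regret
$$\bar R_T=\mathbb E\sum_{t\le T}\big(r_*(t)-r_{A_t}(t)\big).$$
Its suprema over the two kinds of adversary are $R^{\rm full}_T(\pi;\nu,\varepsilon,h)$ and $R^{\rm on}_T(\pi;\nu,\varepsilon,h)$.

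Against an online adversary, each action's successive rewards form an i.i.d. stack, and $\bar R_T=\sum_a\Delta_a\mathbb EN_a(T)$. Both facts can fail under full knowledge, because $A_t$ can depend on the rewards of round $t$.

## 3 RELATED WORK

We discuss robust bandits first, and then the sources of our tools.

### 3.1 CONTAMINATION ROBUST BANDITS

Kapoor et al. (2019) and Altschuler et al. (2019) study contamination at randomly chosen rounds. The closest exact result is CRIMED (Agrawal et al., 2024), which is asymptotically optimal for Gaussian rewards under stochastic contamination with known $\varepsilon$. Our adversary chooses the contaminated rounds and sees the future, and its hard budget leads to a different divergence.

Lykouris et al. (2018) bound the total amount of corruption. With such a bound, Jin and Zhou (2026) recover the Gaussian Lai–Robbins constant when the corruption is $o(\log T)$. Ours grows linearly in $T$. The attacks of Jun et al. (2018) lower the rewards of the actions they suppress, whereas our attack leaves that action's rewards untouched.

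Without contamination, exact constants go back to Lai and Robbins (1985) and Burnetas and Katehakis (1996), whose change-of-measure argument we use. Ramdas (2026) characterizes when they are attainable.

### 3.2 CONTAMINATION ROBUST STATISTICS

Clipped likelihood ratios are due to Huber (1965). The divergence in Section 4.3 appears as an error exponent for strong contamination in Managoli et al. (2025). Chen et al. (2016) adapt to unknown $\varepsilon$ at the level of estimation rates.

### 3.3 REDUCTIONS BETWEEN ADVERSARIES

Blanc and Valiant (2025) use subsampling to show that adaptive and oblivious contamination of a batch are equivalent up to a polynomial increase in sample size. Theorem 2 compares a different pair of adversaries, allows interaction, and preserves the leading constant.

Feeding a simulated bandit policy from buffers follows Joulani et al. (2013). Random permutation and counting types are classical tools for adversarial channels. Controlling selection bias by description length comes from adaptive data analysis (Dwork et al., 2015).

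## 4 MAIN RESULTS

We present the attack, the reduction, and the exact regret, in that order. All proofs are in the appendices.

### 4.1 FORESIGHT DEFEATS ROBUST UCB

After playing each action once, crUCB maximizes
$$U_a(t)=\hat\mu_a+c\sqrt{\log t/N_a},\qquad c=\frac{2\sigma_0}{1-2\alpha}.$$
Here $\hat\mu_a$ averages the $N_a$ earlier reports after dropping the $\lfloor\alpha N_a\rfloor$ largest and the $\lfloor\alpha N_a\rfloor$ smallest. Ties are broken by a fixed rule.

**Theorem 1 (Linear regret of crUCB).** *Let $\nu=(\mathrm{Ber}(3/4),\mathrm{Ber}(1/2))$ and $\sigma_0>0$. There is $C=C(\sigma_0)$ such that, for every $\alpha\in[0,1/4]$ and $\varepsilon\in(0,1/2)$, some adversary with budget $(\varepsilon,0)$ forces*
$$\bar R_T\ge\varepsilon^CT\qquad\text{for all }T\ge2.$$
*It looks one round ahead and never contaminates action 1.*

Whenever the learner is about to try action 1 in a round where it would pay, the adversary postpones the trial by nudging action 2 upward.

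**Remark.** Niss and Tewari state an $O(\sqrt{T\log T})$ bound that allows $\alpha=\varepsilon\asymp(\log T)^{-1/2}$. Theorem 1 gives $T/\mathrm{polylog}(T)$ there. Their argument treats the collected true rewards as i.i.d. This would be valid if rewards were indexed by the number of plays, but their protocol indexes them by time.

### 4.2 A GENERAL REDUCTION

Fix a probability measure $\lambda$ on $\mathbb R$ that dominates the reward laws. For example, a Gaussian $\lambda$ covers all laws with densities. Put
$$L=\log T,\quad m=\lceil L^{3/4}\rceil,\quad I=\lceil L^{1/2}\rceil,\quad B=mI,\quad T'=\lceil Te^m\rceil .$$
Partition $\mathbb R$ into $S\le1+L^{1/10}$ intervals, called *cells*. Choose the partitions to refine as $T$ grows and to generate the Borel sets.

> **Algorithm 1: Shuffle($\pi$)**
>
> Simulate $\pi$ with horizon $T'$. Each action has an urn, initially empty. When $\pi$ requests action $a$:
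>
> 1. If its urn is empty and fewer than $I$ blocks of $a$ have been played, play $a$ for a block of $m$ real rounds. Put the cells of the $m$ reports in the urn.
> 2. If the urn is nonempty, remove a uniformly random entry. Otherwise draw a cell from the empirical law of all $B$ reports of $a$.
> 3. Give $\pi$ a draw from $\lambda$ conditioned on this cell, or a fixed point of the cell if it is $\lambda$-null.
>
> After $T'$ requests, play the most requested action until round $T$.

**Theorem 2 (Removing foresight).** *Let $\nu_a\ll\lambda$ for all $a$, and let $\eta>0$. For every policy $\pi$, every $\varepsilon\ge0$ and every $0\le h\le\log T$,*
$$R_T^{\rm full}(\mathrm{Shuffle}(\pi);\nu,\varepsilon,h)\le(1+o(1))\,R^{\rm on}_{T'}(\pi;\nu,\varepsilon+\eta,h+\eta\log T)+O\big((\log T)^{3/4}\big).$$
*The error terms do not depend on $\pi$, $\varepsilon$ or $h$.*

The algorithm uses none of $\nu,\varepsilon,h,\eta$, and $\log T'\sim\log T$. For either adversary, define the regret constant with vanishing margin by
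$$C(\pi;\nu,\varepsilon)=\lim_{\eta\downarrow0}\limsup_{T\to\infty}\frac{R_T(\pi;\nu,\varepsilon+\eta,\eta\log T)}{\log T}.$$
Applying Theorem 2 with budget $(\varepsilon+\eta,\eta\log T)$ gives the following.

**Corollary 1 (Equivalence of the adversaries).** *For every $\pi$, every $\nu$ dominated by $\lambda$, and every $\varepsilon$,*
$$C^{\rm full}(\mathrm{Shuffle}(\pi);\nu,\varepsilon)\le C^{\rm on}(\pi;\nu,\varepsilon)\le C^{\rm full}(\pi;\nu,\varepsilon).$$
*Hence on any dominated class, exactly the same instance-dependent bounds on $C$ are attainable against both adversaries.*

This includes linear, Lipschitz and unimodal classes with finitely many actions, whether or not $\varepsilon$ is known.

The proof uses two online imitations of the full-knowledge adversary. The first copies its typical behavior and bounds the cost of exploration. The second reproduces its rare successes, up to a factor $T^{o(1)}$ in probability, and bounds the chance of a wrong commitment.

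### 4.3 THE OPTIMAL REGRET

From now on $h=0$ and no margin is used. Define
$$D_s(q\|p)=\min\{\mathrm{KL}(\rho\|p):\mathrm{TV}(\rho,q)\le s\}.$$
Let $\mathcal M$ be any class of pairs $(\nu,\varepsilon)$ with $\varepsilon<1/2$, and let $\mathcal M_a$ contain those with best action $a$. The learner knows only $\mathcal M$. Fix a dense sequence $f_1=0,f_2,\dots$ of continuous functions on $\bar{\mathbb R}=[-\infty,\infty]$.

> **Algorithm 2: Short-schedule elimination**
>
> Set $k=1$. For moves $j=1,2,\dots$:
>
> 1. From all reports so far, compute for each $a$
> $$Z_a=\inf_{(\nu',\varepsilon')\in\mathcal M_a}\sum_b\max_{i\le j}\sum_{t:A_t=b}\big[f_i(x(t))-\log\nu'_be^{f_i}-\varepsilon'\operatorname{osc}f_i\big].$$
> Call $a$ *active* if $Z_a\le\beta:=k^3+j^{3/2}$.
> 2. If exactly one action is active, play it for $\lceil e^{k^3}\rceil$ rounds and increase $k$ by one. This is a *long* move.
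> 3. Otherwise play the least played active action for $j$ rounds, choosing among all actions if none is active. This is a *short* move.

In the setting of the next theorem, the policy makes $O(\sqrt{\log T})$ moves in expectation. This leaves the adversary too few schedules to choose from.

Fix $(\nu,\varepsilon)\in\mathcal M$ and $a\ne*$. The index $*$ always refers to the best action of $\nu$. Define $d_a^-$ and $d_a^+$ as the infimum of $D_{\varepsilon+\varepsilon'}(\nu_a\|\nu'_a)$ over the following alternatives.

- For $d_a^-$: all $(\nu',\varepsilon')\in\overline{\mathcal M_a}$ with $\mathrm{TV}(\nu_*,\nu'_*)\le\varepsilon+\varepsilon'$. The closure uses weak convergence on $\bar{\mathbb R}$, so it is compact.
- For $d_a^+$: all $(\nu',\varepsilon')\in\mathcal M_a$ such that $\nu_b\ll\nu'_b$ for every $b$, and each $b\ne a$ has $\nu'_b=\nu_b$ or $\mathrm{TV}(\nu_b,\nu'_b)<\varepsilon+\varepsilon'$.

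A policy is *consistent* if its regret is at most $T^{o(1)}$ at each member of $\mathcal M$ against each online adversary.

**Theorem 3 (General bounds).**

*(a) If $d_a^->0$ for all $a\ne*$, Algorithm 2 satisfies*
$$\limsup_T\sup_{\rm full}\frac{\mathbb EN_a(T)}{\log T}\le\frac1{d_a^-},\qquad\limsup_T\frac{R^{\rm full}_T}{\log T}\le\sum_{a\ne*}\frac{\Delta_a}{d_a^-}.$$

*(b) Every consistent policy satisfies $\sup_{\rm online}\liminf_T\mathbb EN_a(T)/\log T\ge1/d_a^+$.*

Now let $P_\theta$ have density $p_\theta(x)=e^{\theta x-A(\theta)}$ with respect to a nondegenerate measure, with $\Theta=\{A<\infty\}$ open. Examples are the binomial, Poisson and fixed-variance Gaussian families. Write $V(u,v)=\mathrm{TV}(P_u,P_v)$.

Let $\mathcal E$ be a single level (known $\varepsilon$) or all of $[0,1/2)$ (unknown $\varepsilon$). Let $\mathcal M(\mathcal E)$ contain all pairs with $\nu_a=P_{\theta_a}$, $\varepsilon\in\mathcal E$, and $V(\theta_a,\theta_*)>2\varepsilon$ for every $a\ne*$.

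**Theorem 4 (Exponential families).**

*(a) On $\mathcal M(\mathcal E)$ the two bounds on $\mathbb EN_a(T)$ match. That is, $d_a^-=d_a^+=d_a>0$, where*
$$d_a=\inf\{D_{\varepsilon+\varepsilon'}(\nu_a\|P_v):\ \varepsilon'\in\mathcal E,\ u<v,\ V(u,v)>2\varepsilon',\ V(u,\theta_*)\le\varepsilon+\varepsilon'\}.$$

*(b) For known $\varepsilon$, the optimal worst-case regret of consistent policies, against either adversary, is*
$$(1+o(1))\sum_{a\ne*}\frac{\Delta_a}{D_{2\varepsilon}(\nu_a\|\nu_*)}\log T .$$

For Bernoulli rewards the denominator is $\mathrm{kl}(\mu_a+2\varepsilon,\mu_*)$. Appendix B shows that linear regret is unavoidable when $V(\theta_a,\theta_*)<2\varepsilon$.

**Corollary 2 (Price of unknown $\varepsilon$).** *Take unit-variance Gaussians and $\mathcal E=[0,1/2)$. On a clean instance the optimal regret of consistent policies is*
$$(1+o(1))\sum_{a\ne*}\kappa(\Delta_a)\frac{2\log T}{\Delta_a},$$
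*where $1\le\kappa\le2$, $\kappa(\Delta)\to\pi/2$ as $\Delta\to0$, and $\kappa(\Delta)\to2$ as $\Delta\to\infty$.*

**Corollary 3 (Sub-Gaussian rewards).** *Let $\mathcal M$ contain all $\sigma$-sub-Gaussian instances and levels $\varepsilon\le1/4$ with $\Delta_{\min}>16\sigma\varepsilon\sqrt{2\log(1/(2\varepsilon))}$. Algorithm 2 has $R_T^{\rm full}=O(\log T)$ at every member.*

Unlike the condition stated for crUCB, this one does not tighten as $T$ grows, and the learner is not told $\varepsilon$.

## 5 DISCUSSION

Robustness to a full-knowledge adversary depends on the schedule as well as the estimator. A policy that reacts to every report can let the adversary select its data. A policy with few possible schedules can avoid this at no first-order cost.

**Limitations.** The upper bounds are asymptotic, and their lower-order terms may be large at classroom horizons. We report no simulations and make no claim that Algorithm 2 is computationally efficient. Theorem 2 needs a known horizon, private coins and a budget margin. The boundary $V=2\varepsilon$ is not treated.

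**Total regret with unknown contamination.** When $K\ge3$ and an unknown $\varepsilon$ is positive, Theorem 4(a) is optimal for each action. We do not show that one adversary is worst for all actions at once.

**Structured classes.** Corollary 1 shows that the two adversaries permit the same constants, but gives no formula for them. We do not know whether memoryless attacks always suffice.

## A Proofs

### A.1 Theorem 1

Constants depend only on $\sigma_0$. Call round $t$ a *threat* if $A_t=2$ and an honest report would give $A_{t+1}=1$. Let $t_1=\lceil C_1/\varepsilon^2\rceil$ with $C_1$ large. At a threat $t\ge t_1$ with $r_1(t+1)=1$, the adversary reports 1 if its budget allows. Otherwise it is honest.

If action 1 has returned only zeros and $\hat\mu_2\ge1/4$, then choosing action 1 requires $c\sqrt{\log t/N_1}\ge1/4$. As long as these two conditions have held,
$$N_1(t)\le16c^2\log t+1.\tag{1}$$

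**A favorable event.** Let $E_1$ be the event that, before round $t_0$, action 1 returns zeros and action 2 returns $1,0,1,0,\dots$. By (1), we can choose $t_0$ large, but bounded in terms of $\sigma_0$, so that $A_{t_0}=2$ on $E_1$. Take $C_1\ge t_0$. Then $\mathbb P(E_1)\ge4^{-t_0}$.

Let $E_2$ be the event that $|\sum_{s=t_0}^t(r_2(s)-1/2)|\le t/20$ for all $t\ge t_0$. Hoeffding's inequality gives $\mathbb P(E_2)\ge1/2$.

Let $\xi_1,\xi_2,\dots$ be the values $r_1(t+1)$ at successive threats $t\ge t_0$, padded with independent copies if necessary. Whether $t$ is a threat is determined by the table up to round $t$. So the $\xi_i$ are i.i.d. $\mathrm{Ber}(3/4)$, independent of $E_1$ and of the row $r_2$.

Put $g=\lceil16c^2\log t_1\rceil+2$. Let $E_3$ be the event that $\xi_1=\dots=\xi_g=0$ and that every prefix of $\xi$ has at most four times as many ones as zeros. The walk with step $+4$ at a zero and $-1$ at a one has positive drift, so $\mathbb P(E_3)\ge4^{-g}p_0$ for an absolute $p_0>0$. The three events are independent, and their intersection has probability at least $\varepsilon^{C_2}$.

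**The run on this event.** We prove by induction on $t\ge t_0$ that action 1 returns only zeros, that it is never played twice in a row after $t_0$, and that $\hat\mu_2\in[1/4,3/4]$.

Assume this through round $t$. Every earlier threat with $\xi=0$ led to a play of action 1. By (1) and $E_3$, a threat at $t<t_1$ therefore has $\xi=0$. Also, at most $4N_1(t)=O(\log t)$ contaminations are called for through round $t$, which is within budget for $t\ge t_1$.

By $E_2$, the fraction of ones among action 2's reports is within $1/20+O(\log t/t)\le1/8$ of $1/2$. With $y$ ones among $n$ reports and $l=\lfloor\alpha n\rfloor$, we get $\hat\mu_2=(y-l)/(n-2l)\in[1/4,3/4]$.

Suppose $A_t=2$. Reporting 1 raises $\hat\mu_2$ by at least $1/(4t)$, whether or not $l$ increases. Meanwhile $U_1$ rises by $O(1/(t\sqrt{\log t}))$, and the bonus of action 2 falls by $O(t^{-3/2}\sqrt{\log t})$. So this report forces $A_{t+1}=2$. Hence $A_{t+1}=1$ only if $r_1(t+1)=0$.

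Suppose $A_t=1$. Then $A_{t-1}=2$. Between rounds $t-1$ and $t+1$, the index $U_2$ changes by $O(1/t)$, while by (1) the index $U_1$ falls by $\Omega(1/\log t)$. So $A_{t+1}=2$. This completes the induction.

**Regret.** By (1) and $N_2(T)\ge1$, we have $\mathbb EN_2(T)\ge\varepsilon^{C_3}T$. On every table, $\mathbb 1\{A_t=2\}$ does not depend on $r_2(t)$ and is nondecreasing in $r_1(t)$. Conditioning on the earlier entries gives
$$\mathbb E\big[\mathbb 1\{A_t=2\}(r_1(t)-r_2(t))\big]\ge\tfrac14\mathbb P(A_t=2).$$
Summing over $t$ proves the theorem. ∎

### A.2 Theorem 2

Fix a full-knowledge adversary. Let $R$ be the online regret on the right side of the theorem, and put $\gamma=\eta/6$. Call a quantity *negligible* if it is $O(T^{-C})$ for every $C$. Let $\bar\nu_a$ be the law of the cell of a true reward. The *type* of a sample is its empirical law. Divide the first $KB$ real rounds into $KI$ slots of length $m$, so that each block fills one slot.

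**Step 1: working with cells.** We will describe online adversaries that see and report cells. Each becomes an adversary against $\pi$ as follows.

Given a true reward $Y$ in cell $c$, draw $Y^\circ$ from the maximal coupling of $\nu_a(\cdot|c)$ and $\lambda(\cdot|c)$. Report $Y^\circ$ if the reported cell is $c$. Otherwise use step 3 of Algorithm 1. Given all the cells, the reports then have the law prescribed by step 3.

For each action the events $Y\ne Y^\circ$ are i.i.d. Their probability $\delta_T$ tends to zero, by martingale convergence applied to $d\nu_a/d\lambda$. For any fixed $\zeta>0$, eventually $\delta_T(e^\zeta-1)\le\zeta\gamma$. Ville's inequality then shows that their count among the first $n$ plays ever exceeds $\gamma n+\gamma L$ with probability at most $T^{-\zeta\gamma}$. Since $\zeta$ is arbitrary, this probability is negligible.

Our adversaries turn honest forever if they are about to exceed the budget $(\varepsilon+\eta,h+\eta L)$. For large $T$, outside the negligible event above, this does not happen provided that for every action and every $n$,
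$$\#\{\text{changed cells among the first }n\text{ reports}\}\le(\varepsilon+5\gamma)n+h+m.\tag{2}$$

**Step 2: the cost of exploration.** The first online adversary privately draws a fictitious table. On it, this adversary runs the full-knowledge adversary and the urns of Algorithm 1, driven by the requests of $\pi$.

At a request for $a$, let $u$ be the law of the next cell that Algorithm 1 would draw. The adversary produces that cell from the true one by maximally coupling $\bar\nu_a$ with $u$, and updates the urn. Until the budget binds, this reproduces the law of the run of Algorithm 1 exactly. A cell is changed with conditional probability $\mathrm{TV}(u,\bar\nu_a)$.

Apply Hoeffding's inequality, with and without replacement, to the $2^S$ sets of cells, and apply Azuma's inequality to the changes. Outside an event of probability $e^{-\Omega(m)}$, the following all hold.

- In every slot of the fictitious table, every action's true type is within $\gamma$ of $\bar\nu_a$.
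- While an urn holds at least $\gamma m$ entries, its type is within $\gamma$ of its initial type.
- In every block, the number of changes exceeds the sum of their conditional probabilities by at most $\gamma m$.

A block with $y$ contaminated reports therefore costs at most $y+4\gamma m$ changes. After $i$ blocks of one action the total is at most $(\varepsilon+4\gamma)im+h$. This gives (2) for $n\le B$.

For $n>B$, the law $u$ is within $\varepsilon+h/B+\gamma\le\varepsilon+2\gamma$ of $\bar\nu_a$. The probability that the further changes ever exceed $(\varepsilon+2\gamma)(n-B)+\gamma n$ is at most
$$\sum_{n>B}e^{-2\gamma^2n},\tag{3}$$
which is negligible because $B\ge L^{5/4}$. So (2) holds with probability $1-e^{-\Omega(m)}$.

Let $N_a^\circ$ count the real plays of $a$ before commitment. It is at most $B$, and at most $m$ more than the number of requests for $a$. Hence
$$\sum_a\Delta_a\mathbb EN_a^\circ\le R+O(m)+O(B)e^{-\Omega(m)}=R+O(m).$$

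With probability $1-e^{-\Omega(m^{1/3})}$, every action's true average in every slot is within $m^{-1/3}$ of its mean. The realized regret before commitment is then at most $(1+2m^{-1/3}/\Delta_{\min})\sum_a\Delta_aN_a^\circ$. The complementary event contributes $o(1)$, by Cauchy–Schwarz. Exploration thus costs at most $(1+o(1))R+O(m)$.

**Step 3: the chance of a wrong commitment.** The *record* $z$ of a run lists, block by block, the action and the joint type of the pairs (true cell, reported cell). The number of records is at most
$$\Lambda=\big(1+K(m+1)^{S^2}\big)^{KI}=\exp\big(O(L^{7/10}\log L)\big)=e^{o(m)}.$$

Consider only records that respect the budget. Call one *good* if each action with $I$ blocks has pooled true type within $\gamma$ of $\bar\nu_a$. A union bound over sets of slots shows that the realized record fails to be good with probability at most $K2^{KI+S}e^{-2\gamma^2B}$, which is negligible.

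Let $p(z)$ be the probability that the table has the true types listed in $z$, at the listed actions and slots. Let $g(z)$ be the probability that Algorithm 1, when supplied with the reported types in $z$, asks for exactly the listed blocks and commits wrongly. We may regard the urns as sorted, so the second event depends only on the learner's coins. The first depends only on the table. Therefore
$$\mathbb P(\text{record }z,\ \text{wrong commitment})\le p(z)g(z).\tag{4}$$

For a good $z$, define a second online adversary. For each block of $z$ it holds the multiset of $m$ pairs, and it uses each action's blocks in order. On seeing a true cell, it removes a uniformly random remaining pair with that first coordinate and reports the second coordinate. After $I$ blocks of an action, it maximally couples $\bar\nu_a$ with the pooled reported type. If it lacks a suitable pair or block, it turns honest.

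With probability $p(z)$, the i.i.d. reward stacks have the block types in $z$. Conditionally on this, the pairs in each block come out in uniformly random order, independently across blocks, exactly as in Algorithm 1. Condition (2) then holds during the blocks because $z$ respects the budget. Afterwards it fails with negligible probability, by goodness and (3).

Against this adversary, the most played action of $\pi$ is therefore wrong with probability at least $p(z)g(z)$ minus a negligible term, uniformly in $z$. When it is wrong, $\pi$ has made at least $T'/2$ suboptimal plays. Hence
$$p(z)g(z)\le\frac{2R}{\Delta_{\min}T'}+\text{negligible}.$$
Summing (4) and using $\Lambda T/T'\to0$ gives $T\,\mathbb P(\text{wrong})\le o(1)R+o(1)$.

Finally, let $G=\sum_{t\le T}\sum_a|r_*(t)-r_a(t)|$. The regret after commitment is at most
$$\mathbb E[G\,\mathbb 1\{\text{wrong}\}]\le(\mathbb EG+T)\,\mathbb P(\text{wrong})+\frac{\operatorname{Var}G}{4T}=o(1)R+O(1).$$
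Adding the cost of exploration completes the proof. ∎

### A.3 Theorem 3

**A dual formula.** For $0\le s<1$,
$$D_s(q\|p)=\sup_i\{qf_i-\log pe^{f_i}-s\operatorname{osc}f_i\}.\tag{5}$$
The Donsker–Varadhan formula states that $\mathrm{KL}(\rho\|p)=\sup_f(\rho f-\log pe^f)$ over continuous $f$. It gives "$\ge$" at once.

The TV ball is convex and weakly compact, so Sion's minimax theorem gives $D_s=\sup_f\min_\rho(\rho f-\log pe^f)$. Given $f$, form $\rho$ by moving the mass $s$ of $q$ with the largest values of $f$ to a minimizer of $f$. Let $c$ be the cutoff value and $\tilde f=\min(f,c)$. Then $\rho f=q\tilde f-s\operatorname{osc}\tilde f$ and $pe^f\ge pe^{\tilde f}$. This gives "$\le$".

In particular, $D$ is jointly lower semicontinuous. It vanishes exactly when $\mathrm{TV}(q,p)\le s$.

**Proof of (a).** *Finitely many tests suffice.* Fix $c_a\in(0,d_a^-)$. Let $D^W$ be (5) restricted to $i\le W$. For some integer $W\ge\max_a1/c_a$, every $a\ne*$ and $(\nu',\varepsilon')\in\overline{\mathcal M_a}$ satisfy
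$$c_a^{-1}D^W_{\varepsilon+\varepsilon'}(\nu_a\|\nu'_a)+W\,D^W_{\varepsilon+\varepsilon'}(\nu_*\|\nu'_*)>1+1/W.\tag{6}$$
Indeed, the sets on which (6) holds are open and increase with $W$. By the definition of $d_a^-$, they cover the compact set $\overline{\mathcal M_a}$.

*A union bound over schedules.* Before move $j$, the schedule is a word $w\in([K]\times\{\text{short},\text{long}\})^{j-1}$. It determines $k$, $\beta$, and the set $\mathcal T_b$ of rounds given to each action $b$. For each word, define two events that depend only on the table.

Let $F_w$ be the event
$$\sum_b\max_{i\le j}\sum_{t\in\mathcal T_b}\big[f_i(r_b(t))-\log\nu_be^{f_i}\big]>\beta .$$
Markov's inequality and a union bound give $\mathbb P(F_w)\le j^Ke^{-\beta}$.

Let $G_w$ be the event that, for some $i\le W$ and some $b$ with $|\mathcal T_b|\ge\beta/\max_ac_a$, the average of $f_i(r_b(t))$ over $\mathcal T_b$ is more than $1/(2W^2)$ from $\nu_bf_i$. Hoeffding's inequality gives $\mathbb P(G_w)\le2KWe^{-\Omega(j^{3/2})}$.

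Let $J$ be the maximum of $W$ and all $j$ at which one of these events occurs for some word. There are $(2K)^{j-1}$ words, so all moments of $J$ are finite.

Contamination changes an average of $f$ by at most $\varepsilon\operatorname{osc}f$. Thus $*$ is active unless $F_w$ occurs for the realized word. The expected total length of long moves on suboptimal actions is therefore at most
$$\sum_w\lceil e^{k^3}\rceil\mathbb P(F_w)\le2\sum_j(2K)^{j-1}j^Ke^{-j^{3/2}}<\infty.\tag{7}$$

Each action's term in $Z_a$ is nonnegative because $f_1=0$. So for $j>J$, action $*$ is active, and (6) gives
$$N_a\ge\beta/c_a\ \text{ and }\ N_*\ge W\beta\quad\Longrightarrow\quad a\text{ is inactive}.\tag{8}$$

*Counting moves.* A short move $j>J$ plays an action with fewer than $W\beta$ plays, since otherwise (8) would leave only $*$ active. At least $j-J-k$ short moves lie strictly between $J$ and $j$. Comparing their total length with this cap gives
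$$\tfrac12(j-J-k)_+^2\le K\big(W(k^3+j^{3/2})+j\big).$$
Hence $j=O(J+k^{3/2})$ at every move. In particular, short moves with $k<J+k_0$ have total length $O(J^3)$, for any constant $k_0$.

Suppose $k\ge J+k_0$, with $k_0$ large. Then $j=O(k^{3/2})$ and $\beta=k^3+O(k^{9/4})$. The previous long move came after move $J$, so it played $*$, and $N_*\ge e^{(k-1)^3}\ge W\beta$. By (8), a short move on $a$ now requires $N_a<\beta/c_a$.

Moves begun by round $T$ have $k\le1+(\log T)^{1/3}$. Together with (7), this gives, uniformly over adversaries,
$$\mathbb EN_a(T)\le\frac{\log T}{c_a}+O\big((\log T)^{3/4}\big).$$
It also shows that the word $w_T$ of moves begun by round $T$ has $\mathbb E|w_T|=O(\sqrt{\log T})$.

*From plays to regret.* For a fixed word $w$, let $n_w$ count its suboptimal rounds up to $T$. Let $S_w$ be the sum of $r_*(t)-r_{A_t}(t)-\Delta_{A_t}$ over those rounds, with actions as prescribed by $w$. For small $\zeta>0$ and a constant $C$, we have $\mathbb Ee^{\zeta S_w-C\zeta^2n_w}\le1$.

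Sum over nonempty words with weights $(4K)^{-|w|}$, keep only the term for $w_T$, and apply Jensen's inequality:
$$\mathbb ES_{w_T}\le C\zeta\,\mathbb En_{w_T}+\zeta^{-1}\log(4K)\,\mathbb E|w_T|.$$
With $\zeta=(\log T)^{-1/4}$ this is $O((\log T)^{3/4})$. Since $\bar R_T=\sum_a\Delta_a\mathbb EN_a(T)+\mathbb ES_{w_T}$, letting $c_a\uparrow d_a^-$ proves (a).

**Proof of (b).** Call two laws *$s$-near* if they are equal or their TV distance is less than $s$. Let $q_b$ be $\varepsilon$-near $\nu_b$ for each $b$. The online adversary $\mathcal A(q,n_0)$ is honest on the first $n_0$ plays of each action. It then maximally couples $\nu_b$ with $q_b$, turning honest if the budget would be exceeded.

*Claim.* Suppose $(\nu',\varepsilon')\in\mathcal M_a$ and $\nu_b\ll\nu'_b$ for all $b$. Suppose $q_b$ is $\varepsilon'$-near $\nu'_b$ for $b\ne a$, and $q_a$ is $\varepsilon'$-near a law $\rho$ with $\mathrm{KL}(\rho\|\nu'_a)<d$. Then against $\mathcal A(q,n_0)$,
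$$\liminf_T\frac{\mathbb EN_a(T)}{\log T}\ge\frac{1-\delta(n_0)}d,\qquad\text{where }\delta(n_0)\to0\text{ as }n_0\to\infty.$$

To prove it, give each action $b$ a stack of independent triples $(Y,X,Y')$. The first $n_0$ have $Y=X=Y'\sim\nu_b$. Later ones glue two maximal couplings along $X$, with marginals $\nu_b,q_b,\nu'_b$, using $\rho$ in place of $\nu'_a$.

By the strong law, with probability $1-\delta(n_0)$ every prefix of $X$ is within budget $\varepsilon$ of $Y$ and within budget $\varepsilon'$ of $Y'$. On that event the run coincides with a run whose true stacks are $Y'$, in which an online adversary $\mathcal A'$ with budget $\varepsilon'$ generates $X$. Call the law of this second run $Q$.

Let $n=\lfloor\log T/d\rfloor$ and $E=\{N_a(T)\le n,\ N_*(T)\ge T/2\}$. Let $P'$ be the law under $\nu'$ and $\mathcal A'$. Consistency gives $P'(E)\le T^{-1+o(1)}$.

The event $E$ uses only $n$ entries of stack $a$. On those entries and the other stacks, the log likelihood ratio of $Q$ to $P'$ is $n\,\mathrm{KL}(\rho\|\nu'_a)+o(n)$, $Q$-almost surely. So for some $\gamma>0$,
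$$Q(E)\le o(1)+T^{1-\gamma}P'(E)\to0.$$
Under $\nu$ we therefore have $\mathbb P(E)\le\delta(n_0)+o(1)$, while consistency gives $\mathbb P(N_*(T)<T/2)\to0$. This proves the claim.

Now take an alternative in the definition of $d_a^+$, and put $s=\varepsilon+\varepsilon'$. The infimum of $\mathrm{KL}(\rho\|\nu'_a)$ over laws $s$-near $\nu_a$ equals $D_s(\nu_a\|\nu'_a)$. For $s=0$ this is immediate. For $s>0$, mix a minimizer with a little of $\nu_a$ conditioned on $\{d\nu_a/d\nu'_a\le C\}$, with $C$ large, and use convexity.

Apply the claim with $q_b=(\varepsilon'\nu_b+\varepsilon\nu'_b)/s$, again using $\rho$ in place of $\nu'_a$. If $s=0$, take $q=\nu$. This proves (b). ∎

### A.4 Theorem 4

We use three standard facts about the family. The likelihood $p_\theta(x)$ is unimodal in $\theta$. By monotone likelihood ratios, $P_\theta$ is stochastically increasing, and $V(u,v)$ strictly increases as $[u,v]$ expands. At an end of $\Theta$, $P_\theta$ tends weakly to the point mass at the corresponding end of the support, and it does so in TV if that point is an atom.

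**A four-point inequality.** For $u<v$ and $u'<v'$,
$$\max\{V(v,u'),V(u,v')\}\ge\tfrac12\big(V(u,v)+V(u',v')\big).\tag{9}$$
If neither interval contains the other, one term on the left spans both, and (9) follows.

Otherwise, by symmetry, assume $u'\le u<v\le v'$. Then, pointwise in $x$,
$$\min(p_{u'},p_v)+\min(p_u,p_{v'})\le\min(p_u,p_v)+\min(p_{u'},p_{v'}).$$
To see this, note that each level set $\{\theta:p_\theta(x)>y\}$ is an interval. If it contains either pair on the left, it contains $u$ and $v$. If it contains both pairs, it contains all four points. Integrating over $y$ gives the display. Integrating over $x$ and using $V=1-\int\min$ gives (9).

**Proof of (a).** The definitions give $d_a^-\le d_a\le d_a^+$. Take an alternative for $d_a^-$ with finite divergence, and put $s=\varepsilon+\varepsilon'<1$. Its laws at $*$ and $a$ are limits $P_u$ and $P_v$, where $u\le v$ may be ends of $\Theta$.

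A point mass that is not an atom of the family is at TV distance 1 from every member. It would violate either $V(\theta_*,u)\le s$ or $D_s(\nu_a\|P_v)<\infty$. Both limits therefore hold in TV, and $V(u,v)\ge2\varepsilon'$. By (9),
$$\max\{V(\theta_*,u),V(\theta_a,v)\}\ge\tfrac12\big(V(\theta_a,\theta_*)+V(u,v)\big)>s.$$
Thus $V(\theta_a,v)>s$, and the divergence is positive. Compactness and lower semicontinuity give $d_a^->0$.

A finite positive divergence also rules out $P_v$ being a point mass. So $v\in\Theta$, $2\varepsilon'\le V(u,v)<1$, and $\varepsilon'\in\mathcal E$.

Choose $v'>v$ close to $v$, so that $V(u,v')>2\varepsilon'$. Move $u$ slightly toward $\theta_*$, to a point $u'<v'$ that preserves this inequality. If $u=\theta_*$, keep $u'=u$. Give action $a$ the parameter $v'$, action $*$ the parameter $u'$, and every other $b$ the parameter $\min(\theta_b,u')$. By monotonicity of $V$, this is an alternative for $d_a^+$.

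If $\rho$ attains $D_s(\nu_a\|P_v)$, then $\rho$ has a finite mean, so $\mathrm{KL}(\rho\|P_{v'})\to\mathrm{KL}(\rho\|P_v)$ as $v'\downarrow v$. Hence $d_a^+\le d_a^-$.

**Proof of (b).** Now $V(u,\theta_*)\le2\varepsilon\le V(u,v)$, which forces $v\ge\theta_*$. The value $v=\theta_*$ occurs in the closure, with $u\le\theta_*$ solving $V(u,\theta_*)=2\varepsilon$. We show that it minimizes the divergence. For $\varepsilon=0$ this is the usual monotonicity of KL.

For $s=2\varepsilon>0$, let $\ell=d\nu_a/d\nu_*$. Since $s<\mathrm{TV}(\nu_a,\nu_*)$, there are $0<c_1<1<c_2$ with
$$\nu_*(\ell-c_2)_+=\nu_*(c_1-\ell)_+=s.\tag{10}$$
Let $e^f$ be $\ell$ clipped to $[c_1,c_2]$, and put $d\rho=e^fd\nu_*$. Then $\rho$ is a probability law at distance $s$ from $\nu_a$, and $\mathrm{KL}(\rho\|\nu_*)=\nu_af-s\operatorname{osc}f$.

Since $f$ is nonincreasing, $P_ve^f\le1$ for $v\ge\theta_*$. By (5),
$$D_s(\nu_a\|P_v)\ge\mathrm{KL}(\rho\|\nu_*)\ge D_s(\nu_a\|\nu_*).$$
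So $d_a=D_{2\varepsilon}(\nu_a\|\nu_*)$, and Theorem 3(a) gives the upper bound.

For the lower bound, the point $u$ above exceeds every suboptimal $\theta_b$. The same $u',v'$ therefore serve for every $a$, with the remaining actions unchanged. Take $q_*=(\nu_*+P_{u'})/2$ and $q_a=(\nu_a+\rho_a)/2$, where $\rho_a$ is $2\varepsilon$-near $\nu_a$ and nearly minimizes $\mathrm{KL}(\cdot\|P_{v'})$. The single adversary $\mathcal A(q,n_0)$ satisfies the claim of A.3 for all $a$ at once. Summing with weights $\Delta_a$ proves (b). ∎

### A.5 Corollary 2

With $\varepsilon=0$, Theorems 3 and 4 give $\kappa=\Delta^2/(2d)$, where $d=d_a$ and $\Delta=\Delta_a$. Taking $\varepsilon'=0$ shows $d\le\Delta^2/2$.

The Gaussian shift with TV distance $s$ is $\delta(s)=2\Phi^{-1}((1+s)/2)$. This function is convex and equals $\sqrt{2\pi}\,s+O(s^3)$ near zero. Every alternative has
$$v-\theta_a\ge\Delta+\delta(2\varepsilon')-\delta(\varepsilon'),\tag{11}$$
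and equality can be approached.

**Lower bound on $d$.** Put $z=\delta(2\varepsilon')/2\ge\delta(\varepsilon')$. The half-line $(-\infty,\theta_a+z]$ has mass at least $1/2$ under every law within $\varepsilon'$ of $\nu_a$. By (11) it has mass at most $\Phi(-\Delta)$ under $P_v$. Thus
$$d\ge\mathrm{kl}\big(\tfrac12,\Phi(-\Delta)\big)=-\tfrac12\log\big(1-(2\Phi(\Delta)-1)^2\big).$$
The square $[-\Delta,\Delta]^2$ contains the disc of radius $\Delta$, whose Gaussian mass is $1-e^{-\Delta^2/2}$. So the right side is at least $\Delta^2/4$. As $\Delta\to0$ it is asymptotic to $\Delta^2/\pi$.

**Large gaps.** Fix $\varepsilon'$, take equality in (11), and use $\rho=(1-\varepsilon')\nu_a+\varepsilon'P_v$. Convexity gives $d\le(1-\varepsilon')(\Delta+O(1))^2/2$. Let $\Delta\to\infty$ and then $\varepsilon'\uparrow1/2$.

**Small gaps.** Take $s=\varepsilon'=\sqrt\Delta$ and equality in (11). Then $V(\theta_a,v)=s+g$ with $g\sim\Delta/\sqrt{2\pi}$. Apply (10) with $P_v$ in place of $\nu_*$. It gives
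$$g=\int_1^{c_2}P_v(\ell>y)\,dy=\int_{c_1}^1P_v(\ell<y)\,dy.$$
Under $P_v$, $\log\ell$ is Gaussian with mean $O(\Delta)$ and standard deviation of order $\sqrt\Delta$. Both integrands therefore tend to $1/2$ uniformly on $|y-1|\le3g$. So $c_2-1\sim1-c_1\sim2g$.

The clipped law has density $1+O(g)$ with respect to $P_v$, with deviation at most $(2+o(1))g$. Its divergence is thus at most $(2+o(1))g^2\sim\Delta^2/\pi$. ∎

### A.6 Corollary 3

Let $H(s)=4\sigma s\sqrt{2\log(1/s)}$, which is increasing on $[0,1/2]$. Two $\sigma$-sub-Gaussian laws at TV distance $s\le1/2$ have means within $H(s)$.

Indeed, write each law as $(1-s)q+se$ with a common part $q$. Since $e$ has density at most $1/s$ with respect to that law, its mean is within $\sigma\sqrt{2\log(1/s)}$ of the law's mean. So the mean of $q$ is within $H(s)/2$ of both means.

Suppose $d_a^-=0$. Then some alternative in the closure is within $\varepsilon+\varepsilon'\le1/2$ of $\nu$ at both $a$ and $*$. Its laws there cannot have escaped to infinity. They are therefore $\sigma$-sub-Gaussian and satisfy $\mu'_a-\mu'_*\ge2H(2\varepsilon')$. Hence
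$$\Delta_a+2H(2\varepsilon')\le2H(\varepsilon+\varepsilon')\le2H(2\varepsilon)+2H(2\varepsilon').$$
This contradicts $\Delta_{\min}>2H(2\varepsilon)$. So Theorem 3(a) applies. ∎

## B Sharpness of the Threshold $2\varepsilon$

Suppose $\mathrm{TV}(\nu_a,\nu_*)<2\varepsilon<1$ for some $a\ne*$, and let $\nu'$ swap these two actions. Use the triples of A.3 with $n_0=0$, $q=(\nu+\nu')/2$ and $\rho=\nu'_a$.

Both disagreement rates are below $\varepsilon$, and any fixed number of initial triples have $Y=X=Y'$ with positive probability. By the strong law, both budgets hold forever with some probability $p>0$.

On that event the learner sees the same reports under $\nu$ and $\nu'$, and each of its plays is suboptimal for at least one of them. Every policy therefore satisfies
$$R_T^{\rm on}(\pi;\nu,\varepsilon,0)+R_T^{\rm on}(\pi;\nu',\varepsilon,0)\ge p\,\Delta_{\min}T,$$
even if it knows $\varepsilon$. ∎
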